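# Myopic Ranking and Selection Procedures Are Asymptotically Bayes-Optimal, and OCBA Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking and selection (R&S) asks how to spend $N$ samples to find the design with the largest mean. Sequential procedures are usually called optimal when their sampling ratios converge to those of the optimal computing budget allocation (OCBA). That property does not determine the probability of false selection (PFS) or the expected opportunity cost (EOC). We determine both measures, averaged over a prior on the means, for three classical myopic procedures with unknown and unequal variances. For every sufficiently regular prior, their PFS and EOC are within a factor $1+o(1)$ of those of the optimal dynamic program, even if that program knows the prior, the variances and the budget. For one of the three, $\sqrt N\,\mathrm{polylog}\,N$ additional samples close the gap entirely. Sequential OCBA behaves very differently. With three or more designs its EOC is at least $N^{-1/2}/\mathrm{polylog}\,N$, whereas the myopic procedures attain the optimal order $N^{-1}$.

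## 1 Introduction

Stochastic simulation is often the only practical way to compare designs of a complex system, and each replication can be expensive. Ranking and selection (R&S) studies how to divide a limited number of replications among finitely many designs. The final choice is judged by the probability of correct selection (PCS), equivalently by PFS $=1-$ PCS, or by the expected opportunity cost (EOC). Given a prior, the best procedure solves a dynamic program [8, 19], which is intractable except in very small cases.

Two families of substitutes are widely used. The first computes a good static allocation and tracks its plug-in estimate. OCBA [4] and the large-deviations allocation of Glynn and Juneja [9] are the standard targets. The second consists of myopic allocation procedures (MAPs). A MAP approximates the posterior PCS or EOC by a simple formula, and samples the design that improves the formula most [3, 6, 10]. Li, Gao and Shi [17] study three MAPs, called APCS-B, AEOC-B and APCS-S. They argue that the sampling ratios converge to the Glynn–Juneja allocation, and conclude that MAPs are asymptotically as efficient as OCBA. In their experiments the MAPs are often better.

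Two questions remain. First, how fast do the PFS and EOC of a MAP actually decrease? Limiting ratios do not answer this [18, 22]. Second, how much is lost against the best sequential procedure? With many designs, no procedure attains the Glynn–Juneja exponent at every instance [7], so we make the comparison on average over instances. This is the Bayesian criterion from which the MAPs were derived, and the one estimated by tests on random problem instances [3].

We answer both questions for the three MAPs exactly as they are stated in [17], including their Student $t$ distributions and Welch degrees of freedom.

- Their PFS is $(\Lambda_0+o(1))N^{-1/2}$ and their EOC is $(\Lambda_1+o(1))N^{-1}$, with explicit constants that no procedure can improve. One rule is therefore optimal for both measures and all regular priors, without knowing the prior, the variances or the budget.
- AEOC-B needs at most $\sqrt N\,\mathrm{polylog}\,N$ more samples than the dynamic program.
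- Procedures that track the OCBA or Glynn–Juneja allocation have EOC at least $N^{-1/2}/\mathrm{polylog}\,N$. To reach an EOC of $\varepsilon$ they need at least $\varepsilon^{-2+o(1)}$ samples, while a MAP needs about $\Lambda_1/\varepsilon$.
- With a polylogarithmic initial sample, AEOC-B remains first-order optimal for Bernoulli, Poisson and other exponential-family outputs.

Two lines of earlier work are closest. The first concerns Bayes risk. It is classical that this risk is governed by near ties, and that the relevant evidence threshold has the form $\log(N/n)$ [16]. For Bernoulli designs, Komiyama et al. [15] give a two-stage procedure, tuned to the budget, whose EOC is asymptotically within a factor 4.8 of optimal. They conjecture that their constant is exact; it is the Bernoulli case of our $\Lambda_1$. Bounds for known normal variances appear in [2], and fixed-confidence analogues in [11, 20]. Our lower bound uses the known least favorable direction for two normal designs [1, 13]. The main work here is the matching upper bound.

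The second line concerns sequential procedures at a fixed instance, mostly their limiting ratios and posterior exponents [5, 21]. Wu and Zhou [22] show that underestimated variances limit OCBA to a polynomial PFS. Our negative result has a different cause, and holds with known variances. It builds on the observation that tied inferior designs can monopolize a sampling rule [12, 14]. Jourdan et al. [12] counter this with a logarithmic penalty on sample counts. We show that the MAPs already contain a penalty of sufficient strength.

Section 2 gives the criterion and the procedures. Section 3 states the results, and Section 4 concludes. Full proofs are in the appendix. They do not use the convergence theorem of [17].

## 2 Preliminaries

### 2.1 Optimality Criterion

There are $M\ge2$ designs. Given $\mu=(\mu_1,\dots,\mu_M)$, all samples are independent, and those of design $i$ are $\mathcal N(\mu_i,\sigma_i^2)$. The vector $\mu$ has a Lipschitz prior density $f$. We assume that, for some $K\ge1$,
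$$K^{-1}\le\sigma_i\le K,\qquad f(\mu)+|\nabla f(\mu)|\le Ke^{-|\mu|/K}\quad\text{a.e.}\tag{1}$$
Every nondegenerate normal prior qualifies, correlated or not.

A procedure takes at most $N$ samples adaptively and then selects a design $J$. With $i^*$ the true best design, its PFS and EOC are
$$R_0(N)=\mathbb P(J\ne i^*),\qquad R_1(N)=\mathbb E[\mu_{i^*}-\mu_J].$$
Both are averaged over the prior. For $q\in\{0,1\}$, let $R_q^*(N)$ be the infimum of $R_q(N)$ over all procedures, including those that know $f$, $N$, $q$ and the variances.

The prior density of a tie for first place between designs 1 and 2 is
$$\kappa_{12}=\int_{x>\max_{k\ge3}\mu_k}f(x,x,\mu_3,\dots,\mu_M)\,dx\,d\mu_3\cdots d\mu_M,$$
and $\kappa_{ij}$ is defined likewise. We assume that some $\kappa_{ij}$ is positive, and put
$$\Lambda_0=\sqrt{\frac2\pi}\sum_{i<j}\kappa_{ij}(\sigma_i+\sigma_j),\qquad \Lambda_1=\frac12\sum_{i<j}\kappa_{ij}(\sigma_i+\sigma_j)^2.\tag{2}$$

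### 2.2 Algorithm Description

Let $n_i$, $\hat\mu_i$ and $\hat\sigma_i^2$ be the current count, sample mean and sample variance of design $i$, and put $a_i=\hat\sigma_i^2/n_i$. The *leader* $b$ has the largest sample mean. Each $k\ne b$ forms a *pair* with the leader, for which
$$\delta_k=\hat\mu_b-\hat\mu_k,\quad s_k=a_k+a_b,\quad d_k=\frac{\delta_k}{\sqrt{s_k}},\quad \nu_k=\frac{s_k^2}{a_k^2/(n_k-1)+a_b^2/(n_b-1)}.$$
Write $\phi_\nu$ and $\bar\Phi_\nu$ for the Student density and upper tail, and $\bar\Phi$ for the standard normal upper tail. Define
$$H(\delta,s,\nu)=\begin{cases}\bar\Phi_\nu(d)&\text{for APCS-B},\\[2pt] \sqrt s\int_d^\infty\bar\Phi_\nu(x)\,dx&\text{for AEOC-B},\\[2pt] -\log(1-\bar\Phi_\nu(d))&\text{for APCS-S},\end{cases}\qquad d=\delta/\sqrt s.$$
The first two give the Bonferroni approximations of the posterior PFS and EOC. The third gives minus the logarithm of the Slepian approximation of the PCS. The three procedures of [17] then share one description.

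> **Myopic Allocation Procedure**
> 1. Take $N_0$ samples of each design.
> 2. For each $i$, compute its *gain*: the decrease in $\sum_{k\ne b}H(\delta_k,s_k,\nu_k)$ when $n_i$ is replaced by $n_i+1$, with all sample means and variances held fixed.
> 3. Sample a design with the largest gain and update its estimates.
> 4. Repeat steps 2 and 3 until $N$ samples have been taken. Select the leader.

The competing family solves $\sum_i\alpha_i=1$ and $\alpha_b^2/\hat\sigma_b^2=\sum_{k\ne b}\alpha_k^2/\hat\sigma_k^2$, together with the requirement that
$$\frac{\alpha_k\delta_k^2}{\hat\sigma_k^2}\quad\text{(OCBA)}\qquad\text{or}\qquad\frac{\delta_k^2}{\hat\sigma_k^2/\alpha_k+\hat\sigma_b^2/\alpha_b}\quad\text{(Glynn–Juneja)}\tag{3}$$
be the same for all $k\ne b$. A *tracking procedure* takes $N_0$ samples of each design and then works in rounds. In a round that begins after $t$ samples, it computes $\alpha$ and samples design $i$ only while $n_i\le\alpha_i(t+\Delta)$, where $\Delta$ is a fixed increment. It finally selects the leader. Sequential OCBA and its most-starving variant are of this form.

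## 3 Analysis of the Myopic Allocation Procedures

Throughout, $M$ is fixed and $\tilde O$ hides powers of $\log N$. We begin with the benchmark.

**Theorem 3.1.** *For $q\in\{0,1\}$,*
$$R_q^*(N)\ge\Lambda_qN^{-(1+q)/2}\big(1-\tilde O(N^{-1/2})\big).$$

The main result is that the MAPs attain it.

**Theorem 3.2.** *Fix $N_0\ge3$. Each of APCS-B, AEOC-B and APCS-S satisfies*
$$R_q(N)=\Lambda_qN^{-(1+q)/2}\big(1+\tilde O(N^{-1/24})\big),\qquad q\in\{0,1\}.\tag{4}$$
*In particular, $R_q(N)/R_q^*(N)\to1$ for both measures. Moreover:*

*(a) For APCS-B and APCS-S, the case $q=0$ also holds with $N_0=2$.*

*(b) For AEOC-B with $N_0\ge4$, the relative error in (4) is $\tilde O(N^{-1/2})$. Hence there is $C$ such that, for all large $N$ and both values of $q$,*
$$R_q\big(N+\lceil\sqrt N\log^CN\rceil\big)\le R_q^*(N).$$

**Remark 3.1.** The absolute error bounds in the proofs depend only on $M$, $N_0$ and $K$. They can therefore be averaged over any prior on the variances for which (1) holds conditionally. □

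We sketch the proof, which is given in Appendices A.2 and A.3. There are two kinds of error.

A *small error* confuses two designs whose means differ by about $N^{-1/2}$. In this situation a MAP spends little on the other designs, and divides the rest of the budget in proportion to the two standard deviations. This produces the constants (2).

A *large error* requires that some design be abandoned too early. One more sample of a design with $n$ samples and standardized gap $d$ improves APCS-B by roughly $e^{-d^2/2}/n$. A heavily sampled design offers at most about $1/N$. So the first design is left alone only when $d^2/2$ is about $\log(N/n)$ or more, and this threshold makes large errors rare enough. Three complications must be handled. A sample can lower the Welch degrees of freedom, so gains can be negative. A sample variance can be nearly zero. Finally, the gains of APCS-B and APCS-S vanish at $d=0$.

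The factor $1/n$ does not affect large-deviations exponents, and it is absent from (3). Its absence is costly.

**Theorem 3.3.** *Let $M\ge3$ and let $f$ be positive everywhere. For any fixed $N_0\ge2$ and $\Delta$, there is $C$ such that every tracking procedure has*
$$R_1(N)\ge N^{-1/2}(\log N)^{-C}$$
*for all large $N$. The same holds if the procedure uses the true variances.*

Equal allocation has $R_1(N)\le\sum_{i<j}\mathbb E\big[|\mu_i-\mu_j|\,\bar\Phi(c|\mu_i-\mu_j|\sqrt N)\big]=O(1/N)$. Tracking procedures are thus eventually worse than equal allocation in average EOC.

Finally, the optimality of myopic allocation is not tied to normal outputs.

**Theorem 3.4.** *Suppose that the samples of design $i$ come from a one-parameter natural exponential family with mean $\mu_i$ and variance $\sigma_i^2(\mu_i)$. Let $f$ be Lipschitz, with compact support in the product of the open ranges of the means. Define $\Lambda_q$ by (2), with the factors $\sigma_i(x)+\sigma_j(x)$ placed inside the integrals $\kappa_{ij}$. Then AEOC-B with $N_0=\lfloor\log^8N\rfloor+1$ satisfies*
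$$R_q(N)\sim R_q^*(N)\sim\Lambda_qN^{-(1+q)/2},\qquad q\in\{0,1\}.$$
*Ties and zero sample variances may be handled arbitrarily.*

## 4 Conclusions and Discussion

The three MAPs are asymptotically optimal for the measures that they were built to improve, against all sequential procedures. They owe this to a polynomial factor in their gains that the static optimality conditions discard. A new procedure should therefore be examined at near ties, including near ties among inferior designs, as well as through its limiting ratios.

The results are asymptotic, keep $M$ fixed, and average over instances. They do not claim an optimal error exponent at a fixed instance. We have not optimized the exponent $1/24$ or the logarithmic factors, and we do not know whether order $\sqrt N$ additional samples are necessary in Theorem 3.2(b).

## Appendix

Put $L=\log N$ and take $N$ large. Constants $c,C>0$ may depend on $M$, $N_0$, $K$ and constants fixed earlier. We write $x\asymp y$ if $cy\le x\le Cy$, and $x\preceq y$ if $x\le L^Cy$. An event is *negligible* if its probability is $O(N^{-4})$. By Cauchy–Schwarz, such an event contributes $O(N^{-2})$ to either risk.

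By (1), for different sets $\{i,j\}$ and $\{k,l\}$ of two indices,
$$\mathbb P(|\mu_i-\mu_j|\le x)\le Cx,\qquad \mathbb P(|\mu_i-\mu_j|\le x,\ |\mu_k-\mu_l|\le x')\le Cxx'.\tag{A.1}$$
Let $\gamma=\gamma(\mu)$ be the second smallest of the distances $|\mu_i-\mu_j|$, $i<j$, capped at 1. Set $\gamma=1$ if $M=2$.

### A.1 Proof of Theorem 3.1

Fix two designs and label them 1 and 2. Put $\sigma=\sigma_1+\sigma_2$ and $\beta_i=\sigma_i/\sigma$. Use the coordinates
$$\mu_1=x+\beta_1z,\qquad\mu_2=x-\beta_2z,\qquad y=(x,\mu_3,\dots,\mu_M),$$
whose Jacobian is 1. For $|z|\le1$, (1) gives
$$f(\mu)=f(x,x,\mu_3,\dots,\mu_M)+O(|z|e^{-|y|/C}).\tag{A.2}$$

Fix $y$, and let $\mathbb P_z$ be the law of the run. Transform each sample $W$ of design 1 into $(W-x)/\beta_1$, and each sample of design 2 into $(x-W)/\beta_2$. Whichever design is sampled, the result is $\mathcal N(z,\sigma^2)$ given the past. Any procedure can therefore be simulated from $N$ independent $\mathcal N(z,\sigma^2)$ variables and independent randomness. By the Neyman–Pearson lemma, for $z>0$,
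$$\mathbb P_z(J\ne1)+\mathbb P_{-z}(J\ne2)\ge2\bar\Phi(z\sqrt N/\sigma).$$

Restrict to $0<z\le L/\sqrt N$ and $x>\max_{k\ge3}\mu_k+L/\sqrt N$. There, designs 1 and 2 are the top two, and each of the two errors costs at least $z^q$. Integrating and using (A.2), this region contributes at least
$$\kappa_{12}\int_0^\infty2z^q\,\bar\Phi(z\sqrt N/\sigma)\,dz-\tilde O(N^{-1-q/2}).\tag{A.3}$$
The integral equals $\sigma\sqrt{2/(\pi N)}$ for $q=0$ and $\sigma^2/(2N)$ for $q=1$. The regions for different choices of the two designs are disjoint, so summing proves the theorem. □

### A.2 Lemmas for Theorem 3.2

For a pair with parameters $(\delta,s,\nu)$, define
$$D=\frac{\partial H}{\partial\log s},\qquad\Gamma=\frac D\nu,\qquad I=\frac\nu2\log\Big(1+\frac{d^2}\nu\Big),\qquad\lambda(d)=\log\Big(1+\frac{1+d^2}\nu\Big).$$
We always have $\nu\ge N_0-1$. Thus $\nu\ge1$, and $\nu\ge2$ for AEOC-B.

For APCS-B, $D=d\phi_\nu(d)/2$. For APCS-S this is divided by $1-\bar\Phi_\nu(d)\in[1/2,1]$. For AEOC-B,
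$$D=\frac{\sqrt s}2\int_d^\infty x\phi_\nu(x)\,dx=\frac{\sqrt s}2\,\frac{\nu+d^2}{\nu-1}\,\phi_\nu(d).$$
Consequently,
$$D\asymp\begin{cases}\min(d,\sqrt\nu)\,e^{-I}&\text{for APCS-B and APCS-S},\\ \sqrt{s(1+d^2/\nu)}\;e^{-I}&\text{for AEOC-B}.\end{cases}\tag{A.4}$$
The function $I$ is increasing and homogeneous of degree one in $(d^2,\nu)$, and
$$c\min(d^2,\nu)\le I\le\tfrac12\min(d^2,\nu\lambda(d)).$$
It follows that $D\le Ce^{-I/2}$ in the first case of (A.4), and $D\le C\sqrt s\,e^{-I/2}$ in the second.

**Lemma A.1.** $0\le-\partial H/\partial\log\nu\le C\lambda(d)D$.

*Proof.* With $v=x^2/\nu$, the integral formula for the digamma function gives
$$2\,\partial_\nu\log\phi_\nu(x)=\epsilon_\nu-\log(1+v)+\Big(1+\frac1\nu\Big)\frac v{1+v},\qquad \epsilon_\nu=\int_0^\infty e^{-\nu t}\tanh\frac t2\,dt\in(0,\nu^{-2}).$$
The right side is positive at $x=0$, first increases, and then decreases to $-\infty$. Its integral against $\phi_\nu$ over $(0,\infty)$ is zero. Hence $\partial_\nu\bar\Phi_\nu(d)\le0$, which proves the first inequality.

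Since $0\le\log(1+v)-\frac v{1+v}\le\frac v{1+v}\log(1+v)$, we also have
$$\nu\,|\partial_\nu\log\phi_\nu(x)|\le C\min(1+x^2,\nu)\,\lambda(x).$$
Put $F(x)=x\phi_\nu(x)\lambda(x)$. We claim that $-\nu\,\partial_\nu\bar\Phi_\nu(d)\le CF(d)$. For $d\le1$, integrate the last display against $\phi_\nu$ over $(0,d)$.

For $d\ge1$, integrate over $(d,\infty)$. The result is at most $C\int_d^\infty\omega F/x\,dx$, where $\omega=(\nu+1)x^2/(\nu+x^2)$. Now $-xF'/F=\omega-1-x\lambda'/\lambda$. The term $x\lambda'/\lambda$ is at most 2, and it tends to zero as $x\to\infty$ uniformly for $\nu\le4$. Treating $\nu\ge4$ and $\nu\le4$ separately gives an absolute $x_0$ such that $-xF'/F\ge\omega/4$ for $x\ge x_0$. There, $\omega F/x\le-4F'$. On $[1,x_0]$, both $F$ and $\omega F/x$ are of order $1/\nu$. This proves the claim, and with it the lemma for APCS-B and APCS-S.

For AEOC-B, the claim gives the bound $C\sqrt s\int_d^\infty x\phi_\nu\lambda\,dx$. Under the density proportional to $x\phi_\nu(x)$ on $(d,\infty)$, the variable $\log\frac{\nu+x^2}{\nu+d^2}$ is exponential with mean $2/(\nu-1)\le C\lambda(d)$. It dominates $\lambda(x)-\lambda(d)$, so the bound is at most $C\lambda(d)D$. □

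Give each design an infinite sequence of samples. Let $\hat\mu_i(n)$ and $\hat\sigma_i^2(n)$ be computed from the first $n$ of them. Let $G$ be the event that, for all $i\ne j$ and $N_0\le n,n'\le N$,
$$|\mu_i|\le L^2,\qquad|\hat\mu_i(n)-\mu_i|\le\frac L{\sqrt n},\qquad|\hat\sigma_i^2(n)-\sigma_i^2|\le\frac{L^2}{\sqrt n},$$
$$|\hat\mu_i(n)-\hat\mu_j(n')|\ge N^{-8},\qquad\hat\sigma_i^2(N_0)\ge N^{-1.1}.$$
Failure of the first four conditions is negligible, by (1), Bernstein's inequality and the bound on a normal density. The last condition is independent of $\mu$, and
$$\mathbb P(\hat\sigma_i^2(N_0)\le x)\le Cx^{(N_0-1)/2}.\tag{A.5}$$

On $G$ we have $\hat\sigma_i(n)\asymp1$ for $n>L^5$. For $n\le L^5$ we have $\hat\sigma_i^2(n)\succeq\hat\sigma_i^2(N_0)$, because $(n-1)\hat\sigma_i^2(n)$ is nondecreasing. Every pair satisfies
$$\delta\preceq1,\qquad\lambda(d)\preceq1,\qquad I\preceq\nu,\qquad\Gamma\ge N^{-10}e^{-I}.\tag{A.6}$$

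Lemmas A.2–A.4 are deterministic statements on $G$. For a member $i$ of a pair, let $g_i$ be the decrease in that pair's $H$ when $n_i$ increases by one. Put
$$w_i=\frac{a_i}s,\qquad \xi_i=\frac{a_i}{n_i-1},\qquad \bar\xi=\frac s\nu.$$
Then $\bar\xi$ is the $w$-weighted average of the two values of $\xi$, and $\nu\le(n_i-1)/w_i^2$.

**Lemma A.2.** *Let a pair have members $i,j$ with $\xi_i\ge\xi_j$. Then*
$$c\Gamma\le g_i\preceq D/n_i,\qquad |g_j|\preceq(1+\hat\sigma_j^{-4/3})\,\frac{\xi_j}{\bar\xi}\,\Gamma=(1+\hat\sigma_j^{-4/3})\,\frac{w_jD}{n_j-1}.$$

*Proof.* Consider either member, drop its index, and put $u=w\xi/\bar\xi=\nu w^2/(n-1)\le1$. Thus $u\ge w$ for member $i$ and $u\le w$ for member $j$. The updated parameters satisfy
$$\frac{s'}s=1-\frac w{n+1},\qquad\frac{\nu'}\nu=\Big(1-\frac w{n+1}\Big)^2\Big/\Big(1-\frac{u(3n+1)}{(n+1)^2}\Big).$$
Both ratios are bounded above and below by positive constants. We suppress $\delta$ in $H$.

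Suppose that $\nu'\ge\nu$. Move first from $s$ to $s'$ and then from $\nu$ to $\nu'$. Along this path $I$ increases, so by (A.4), $D$ stays below a constant times its initial value. Lemma A.1 gives $0\le g\preceq D(w+u)/n$.

Suppose that $\nu'<\nu$. Then $u(3n+1)<2w(n+1)$. This forces $u<w$, so the member is $j$. It also gives $x:=\nu w/(n+1)<2/3$. By monotonicity,
$$H(s,\nu)-H(s,\nu')\le g\le H(s,\nu)-H(s',\nu)\le CDw/n.$$
We have $\nu-\nu'\le2x$ and $d^2/\nu\le\delta^2/(x\hat\sigma_j^2)$. Between $\nu$ and $\nu'$, therefore, $e^{-I}$ grows by a factor of at most
$$\big(1+\delta^2/(x\hat\sigma_j^2)\big)^x\le2\big(1+\delta^2/\hat\sigma_j^2\big)^{2/3}.$$
Since $\log(\nu/\nu')\le Cw/n$, Lemma A.1 gives the stated bound on $-g$.

Finally, member $i$ has $\nu'\ge\nu$ and $\log(s/s')\ge\xi_i/(3s)\ge1/(3\nu)$. Because $|\partial I/\partial\log s|\le\nu/2$, $D$ changes by a bounded factor over an interval of length $1/(3\nu)$ in $\log s$. Hence $g_i\ge H(s,\nu)-H(s',\nu)\ge cD/\nu$. □

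We record a consequence. Let $\sqrt N\le m\le N$, and suppose that
$$\hat\sigma_i^2(N_0)\succeq m^{-1.1}\quad\text{for all }i.\tag{A.7}$$
If a pair has members $h,i$ with $n_h\ge m$ and $n_i\le cm$, for a small constant $c$, then
$$|g_h|\preceq\begin{cases}m^{-0.8}\,\Gamma&\text{if }n_i\le L^5,\\ (n_i/m)^2\,\Gamma&\text{if }n_i>L^5.\end{cases}\tag{A.8}$$
Indeed, $\xi_h\le Cm^{-2}$ and $\bar\xi\ge w_i\xi_i$. In the first case $\xi_i\succeq m^{-1.1}$ and $w_i\succeq m^{-0.1}$. In the second, $\xi_i\asymp n_i^{-2}$ and $w_i\asymp1$.

**Lemma A.3.** *Assume (A.7), and suppose that the MAP samples a design $h$ with $n_h\ge m$. Then $h$ belongs to a pair $\{h,h'\}$, called the driving pair and marked by $*$, such that $n_{h'}\succeq m$ and, for every $k\ne b$,*
$$\Gamma_k\preceq\Gamma_*,\qquad m(\mu_h-\mu_{h'})^2\preceq1+I_k.\tag{A.9}$$
*In particular, the leader has count $\succeq m$.*

*Proof.* Let $g$ be the total gain of $h$, which is the largest gain. For a pair with $\xi_k\ge\xi_b$, Lemma A.2 gives $\Gamma_k\le Cg$. It also shows that the pair's contribution to the leader's gain has absolute value $\preceq(1+\hat\sigma_b^{-4/3})g$. Every other pair contributes at least $c\Gamma_k$ to the leader's gain, which is at most $g$. Hence $g>0$ and
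$$\Gamma_k\preceq(1+\hat\sigma_b^{-4/3})\,g\quad\text{for all }k\ne b.\tag{A.10}$$

Choose a pair $\{h,h'\}$ that contributes at least $g/M$ to the gain of $h$. If $n_{h'}\le L^5$, then (A.7), (A.8) and (A.10) give $g\preceq m^{-0.8}m^{0.74}g$, which is impossible. So $n_{h'}>L^5$. Since $b\in\{h,h'\}$, we get $\hat\sigma_b\asymp1$. Now either $n_{h'}>cm$, or (A.8) and (A.10) give $1\preceq(n_{h'}/m)^2$. In both cases $n_{h'}\succeq m$.

It follows that $\nu_*\asymp\min(n_h,n_{h'})$ and $g\preceq D_*/n_h\preceq\Gamma_*$. With (A.10), this gives $\Gamma_k\preceq\Gamma_*$. By (A.6) and $\Gamma_*\le Ce^{-I_*/2}$, we obtain $I_*\le2I_k+CL$. Finally, $I_*\succeq m\delta_*^2$ and $|\mu_h-\mu_{h'}|\le\delta_*+\tilde O(m^{-1/2})$. □

By Lemma A.3, we can fix $A>0$ so that $n_{h'}>N/L^A+1$ whenever a design $h$ is sampled with $n_h\ge N/(4M)$. Call an iteration a *checkpoint* if the sampled design has count at least $N/L^A$. At every checkpoint, Lemma A.3 applies with $m=N/L^A$.

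**Lemma A.4.** *Suppose that $h$ is sampled at a checkpoint whose driving pair satisfies $|\mu_h-\mu_{h'}|\preceq N^{-1/2}$. If $\gamma\ge L^{B'}/\sqrt N$ with $B'$ large enough, then*
$$\frac{n_h}{\sigma_h}\le\frac{n_{h'}}{\sigma_{h'}}\Big(1+\tilde O\big(N^{-1/2}+(N\gamma^2)^{-2}\big)\Big).$$
*The hidden power of $L$ does not depend on $B'$.*

*Proof.* The driving pair has $d_*\preceq1$ and $\nu_*\succeq N$, so $\lambda(d_*)\preceq1/N$. The explicit formulas give $|\partial\log D/\partial\log s|\le C(1+d^2)$. One more sample changes $\log s_*$ and $\log\nu_*$ by $\tilde O(1/N)$. By Lemma A.1, each member $i$ therefore gains $(D_*/s_*)\,\xi_i\,(1+\tilde O(1/N))$ from this pair. This quantity is $\succeq\Gamma_*$.

The leader also gains from the other pairs $k$, for which $|\mu_k-\mu_b|\ge\gamma$. Take a large constant $C_1$, and then $B'$ larger still.

If $n_k\le L^{C_1}\gamma^{-2}$, then (A.8) and (A.9) bound the contribution of pair $k$ in absolute value by $\tilde O(N^{-0.8}+(N\gamma^2)^{-2})\,\Gamma_*$. Otherwise $\delta_k\ge\gamma/2$ and $I_k\ge cL^{C_1}\ge2I_*+L^2$. By Lemma A.2 and (A.6), the contribution is then at most $\Gamma_*/N$ in absolute value.

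The total gain of $h$ is at least that of $h'$. Substituting $\xi_i=(\sigma_i/n_i)^2(1+\tilde O(N^{-1/2}))$ proves the lemma. □

The last lemma controls how far a sample mean can move later. With $\hat\mu_k(\infty)=\mu_k$, put
$$Z_k(n)=\frac{\sqrt n}{\hat\sigma_k(n)}\max_{n'\in\{n,\dots,N,\infty\}}|\hat\mu_k(n')-\hat\mu_k(n)|,\qquad \mathcal I_k(n)=\frac{n-1}2\log\Big(1+\frac{Z_k(n)^2}{n-1}\Big).$$

**Lemma A.5.** *For $x\le10L$, we have $\mathbb P\big(\max_{N_0\le n\le N}\mathcal I_k(n)\ge x\mid\mu\big)\preceq e^{-x}$.*

*Proof.* We may assume $x\ge0$. Given $\mu$, the sequence $\hat\mu_k(n)-\mu_k$ is a Brownian motion evaluated at the times $\sigma_k^2/n$, so it has independent increments. Its values from index $n$ onward are independent of $\hat\sigma_k(n)$. Lévy's inequality gives
$$\mathbb P(Z_k(n)\ge z)\le4\bar\Phi_{n-1}(z)\le4\,\mathbb E\,e^{-z^2\chi_{n-1}^2/(2(n-1))}=4\Big(1+\frac{z^2}{n-1}\Big)^{-(n-1)/2}.$$
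A union bound handles $n\le L^8$.

Cover $(L^8,N]$ by $O(L^5)$ blocks of the form $[r,(1+L^{-4})r]$. By Bernstein's maximal inequality, two facts hold outside an event of probability $e^{-cL^2}$. First, $\hat\sigma_k(n)=\sigma_k(1+O(L^{-2}))$ on this range. Second, $\hat\mu_k$ varies by $O(1/(L\sqrt r))$ within the block starting at $r$.

Since $\mathcal I_k\le Z_k^2/2$, the event $\mathcal I_k(n)\ge x$ then implies
$$|\hat\mu_k(r')-\hat\mu_k(r)|\ge\sigma_k\big(\sqrt{2x}-O(1/L)\big)/\sqrt r$$
for a block start $r$ and a later block start $r'$, or $r'\in\{r,\infty\}$. The difference is a weighted sum of independent centered samples, with variance at most $\sigma_k^2/r$ and weights at most $1/r$ in absolute value. Bernstein's inequality bounds the probability by $Ce^{-x}$. There are $O(L^{10})$ choices of $(r,r')$. □

### A.3 Proof of Theorem 3.2

Only the upper bound remains. Write $\mathrm{OC}=\mu_{i^*}-\mu_J$ and $\rho=L^B/\sqrt N$, where $B$ is a large constant. By (A.5), the complement of $G$ contributes $O(N^{-2}+N^{-0.55(N_0-1)})$ to either risk. We work on $G$.

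**Stage 1: errors with $\mathrm{OC}>\rho$.**

Let $k$ be whichever of $i^*$ and $J$ has the smaller final count. If $n$ is the count of $k$ at any iteration, then
$$\mathrm{OC}\le2L/\sqrt n,\qquad\text{so}\qquad n\le4NL^{2-2B}.$$
Consider any checkpoint, and let $n$ be the count of $k$ there. For $B$ large, $k$ is not in the driving pair.

If $k=i^*$, then $\mu_k\ge\mu_b$. If $k=J$, its final sample mean is at least that of $b$. In either case,
$$\delta_k\le Z_k(n)\sqrt{a_k}+2L/\sqrt{n_b},\qquad|\mu_k-\mu_b|\le6L/\sqrt n.\tag{A.11}$$
Below we take union bounds over the identities of the designs without comment.

**Stage 1(i): $a_k<L^6/n_b$ at some checkpoint.** For $B$ large this forces $n\le L^5$, and hence $\hat\sigma_k^2(N_0)\preceq1/N$. On $G$ we still have $w_k\succeq N^{-0.1}$, so $I_k\preceq\nu_k\preceq N^{0.2}$. By (A.9), $|\mu_h-\mu_{h'}|\preceq N^{-0.4}$. By (A.1) and (A.5), this case contributes $\tilde O(N^{-0.4-(N_0-1)/2})$.

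In the remaining cases $a_k\ge L^6/n_b$ at every checkpoint. Then
$$\nu_k\le(n-1)(1+O(L^{-6})),\qquad d_k\le Z_k(n)+2L^{-2}.\tag{A.12}$$
Insert (A.4) into $\Gamma_k\preceq\Gamma_*$, using $\nu_*\succeq N$, $s_*\preceq1/N$ and $s_k\ge c/N$. This gives
$$\min(d_k,1)\,e^{-I_k}\preceq n/N.\tag{A.13}$$
For AEOC-B, (A.13) holds without the factor $\min(d_k,1)$. For $B$ large, it then forces $d_k\ge1$.

**Stage 1(ii): $d_k\ge1$ at some checkpoint.** By (A.12) and homogeneity, $I_k\le(1+O(L^{-2}))\,\mathcal I_k(n)$. By Lemma A.5, outside a negligible event $\mathcal I_k(n)\le10L$, and so $I_k\le\mathcal I_k(n)+1\preceq1$. If $r\le n<2r$, then (A.9), (A.11) and (A.13) give
$$|\mu_h-\mu_{h'}|\preceq N^{-1/2},\qquad|\mu_k-\mu_b|\preceq r^{-1/2},\qquad e^{-\mathcal I_k(n)}\preceq r/N.$$
By (A.1) and Lemma A.5, this has probability $\tilde O(N^{-1/2}\cdot r^{-1/2}\cdot r/N)$. The loss is $\preceq r^{-q/2}$. Summing over dyadic $r\le N$, the contribution is $\tilde O(N^{-1-q/2})$.

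**Stage 1(iii): $d_k<1$ at every checkpoint.** This can occur only for APCS-B and APCS-S. Here $I_k\le1/2$, so at every checkpoint (A.9) and (A.13) give
$$|\mu_h-\mu_{h'}|\preceq N^{-1/2},\qquad\delta_k\preceq\sqrt n/N,\qquad|\hat\mu_k(n)-\mu_h|\preceq N^{-1/2}.\tag{A.14}$$

Fix a design $h$ with final count at least $N/M$. Take integers $m_1<\dots<m_Q$ in $[N/(4M),N/(2M)]$ with spacing $\lceil N^{0.65}\rceil$ and $Q\asymp N^{0.35}$. Let $\tau_u$ be the checkpoint at which $h$ is sampled with count $m_u$.

Suppose that the count of $k$ at $\tau_Q$ lies in $[r,2r)$, with $r$ dyadic. Both $\mathrm{OC}$ and $|\mu_k-\mu_h|$ are then $\preceq r^{-1/2}$. Let $V$ be the number of indices $n<2r$ that satisfy the last bound in (A.14). Then $V\ge1$, while the bound on a normal density gives
$$\mathbb E[V\mid\mu]\preceq r^{3/2}N^{-1/2}.$$
Note that $r^{-1/2}\min(1,r^{3/2}N^{-1/2})\le N^{-1/6}$. By (A.1), the contribution to $R_0$ is therefore $\tilde O(N^{-2/3})$.

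For $R_1$, the range $r>N^{0.6}$ contributes $\tilde O(N^{-1/2}r^{-1})=\tilde O(N^{-1.1})$. Instances with $\gamma<N^{-3/8}$ contribute
$$\tilde O(N^{-1/2}\cdot N^{-3/8}\cdot N^{-1/6})=\tilde O(N^{-25/24}).$$
It remains to treat $r\le N^{0.6}$ and $\gamma\ge N^{-3/8}$.

By (A.14), the driving pair is now the same set $\{h,h'\}$ at every checkpoint. Apply Lemma A.4 at $\tau_u$ and at the last earlier sampling of $h'$, which is a checkpoint by the choice of $A$. At $\tau_u$ we obtain $n_{h'}=m_u\sigma_{h'}/\sigma_h+\tilde O(\sqrt N)$. Outside a negligible event, the leader's sample mean is then within $\tilde O(N^{-3/4})$ of one of
$$Y_u=\hat\mu_h(m_u),\qquad Y_u'=\hat\mu_{h'}(\lfloor m_u\sigma_{h'}/\sigma_h\rfloor).$$
By (A.14), the sample mean of $k$ at $\tau_u$ is within $\tilde O(N^{-0.7})$ of the same variable. One of the two sequences, say $Y$, serves for at least $Q/2$ values of $u$.

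Suppose that $V\le Q/8$. The count of $k$ is nondecreasing and takes at most $V$ values at the $\tau_u$. So $Y$ has at least $Q/4$ increments over nonoverlapping intervals, each of size $\tilde O(N^{-0.7})$. Such increments are independent normal variables with standard deviation at least $cN^{-0.675}$. A union bound over their endpoints gives probability at most $4^Q(N^{-0.02})^{Q/4}$, which is negligible.

Hence we may assume $V>Q/8$. By Markov's inequality and (A.1), the remaining contribution is
$$\tilde O\big(N^{-1/2}r^{-1}\min(1,r^{3/2}N^{-0.85})\big)=\tilde O(N^{-16/15}).$$
Summing over dyadic $r$, Stage 1(iii) contributes $\tilde O(N^{-25/24})$ to $R_1$.

**Stage 2: errors with $0<\mathrm{OC}\le\rho$.**

The top two means are now within $\rho$ of each other. Label these designs 1 and 2, and use the coordinates of Appendix A.1. Choose $B'$ large after $B$.

By (A.1), instances with $\gamma\le4L^{B'}/\sqrt N$ contribute $\tilde O(N^{-1-q/2})$. We may therefore restrict to those $y$ for which $x>\max_{k\ge3}\mu_k$ and
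$$\gamma_0:=\gamma(x,x,\mu_3,\dots,\mu_M)\ge2L^{B'}/\sqrt N.$$
For $|z|\le\rho$ we then have $\gamma\ge\gamma_0/2$, and an error of this stage selects the second-best design.

We also discard the event that some $\hat\sigma_i^2(N_0)<N^{-1/2}$. By (A.5), it contributes $\tilde O(N^{-(1+q)/2-(N_0-1)/4})$. Put
$$\theta=N^{-1/2}+(N\gamma_0^2)^{-1}.$$

**Stage 2(i): the allocation.** Suppose that a design $h\ge3$ is sampled with count $m\ge\sqrt N$. Lemma A.3 applies. Take $k\in\{1,2\}$ other than the leader. Then $\delta_k\le\rho+L/\sqrt{n_k}+L/\sqrt{n_b}$.

If $n_k>L^5$, this gives $I_k\le d_k^2\preceq1$. Otherwise $a_k\succeq N^{-1/2}\succeq a_b$, so $I_k\preceq\nu_k\preceq1$. In both cases (A.9) gives $m\gamma^2\preceq1$. Designs $3,\dots,M$ therefore receive $\tilde O(N\theta)$ samples in total.

If design 1 ends with more than $\beta_1N$ samples, consider its last sampling. Its partner in the driving pair has count $\succeq N$, and so must be design 2 when $B'$ is large. Design 2 has at most $\beta_2N$ samples, so Lemma A.4 gives $n_1\le\beta_1N(1+\tilde O(\theta))$. The same argument applies to design 2. The final counts thus satisfy
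$$n_i=\beta_iN(1+\tilde O(\theta)),\qquad i=1,2.\tag{A.15}$$

**Stage 2(ii): the error probability.** Fix $y$ and $0<z\le\rho$. Let $U_t$ be the sum of the first $t$ transformed samples of Appendix A.1, and let $T=n_1+n_2$. On the history of the run, $d\mathbb P_z/d\mathbb P_{-z}=\exp(2zU_T/\sigma^2)$. By (A.15),
$$U_T=\frac{n_1}{\beta_1}(\hat\mu_1-x)-\frac{n_2}{\beta_2}(\hat\mu_2-x)=N(\hat\mu_1-\hat\mu_2)+\tilde O(\theta\sqrt N).$$
So there are deterministic $T_0=N(1-\tilde O(\theta))$ and $0\le\eta\preceq\theta\sqrt N$ such that the remaining errors under $\mathbb P_z$ and $\mathbb P_{-z}$ lie, respectively, in
$$E_+=\{J=2,\ T\ge T_0,\ U_T\le\eta\},\qquad E_-=\{J=1,\ T\ge T_0,\ U_T\ge-\eta\}.$$
These events are disjoint, and the likelihood ratio gives
$$\mathbb P_z(E_+)+\mathbb P_{-z}(E_-)\le e^{2z\eta/\sigma^2}\int_{\{T\ge T_0\}}\min(d\mathbb P_z,d\mathbb P_{-z}).$$
Bound the minimum by $d\mathbb P_z$ where $U_{T_0}\le0$ and by $d\mathbb P_{-z}$ elsewhere. For $B'$ large, the right side is then at most
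$$2e^{2z\eta/\sigma^2}\,\bar\Phi(z\sqrt{T_0}/\sigma)\le2\bar\Phi(z\sqrt N/\sigma)+\tilde O(\theta).$$

The set $\{\gamma_0\le t\}$ has measure $O(t)$ under $e^{-|y|/C}dy$. So $\theta$ integrates to $O(N^{-1/2})$ over the retained values of $y$. Multiply by $z^q$, integrate using (A.2), and sum over the choices of the top two designs. As in (A.3), the result is at most $\Lambda_qN^{-(1+q)/2}+\tilde O(N^{-1-q/2})$.

**Stage 3: collecting the terms.** We have shown that
$$R_q(N)-\Lambda_qN^{-(1+q)/2}\preceq N^{-1-q/2}+N^{-0.55(N_0-1)}+N^{-0.4-(N_0-1)/2}+N^{-(1+q)/2-(N_0-1)/4}+e_q.$$
Here $e_q=0$ for AEOC-B, while $e_0=N^{-2/3}$ and $e_1=N^{-25/24}$ for the other two procedures.

Every term is at most $N^{-(1+q)/2-1/24}$ if $N_0\ge3$, or if $N_0=2$ and $q=0$. For AEOC-B with $N_0\ge4$, every term is at most $N^{-1-q/2}$. Together with Theorem 3.1, this proves the expansions. The last claim of (b) follows by comparing the expansion at the enlarged budget with Theorem 3.1 at budget $N$. □

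### A.4 Proof of Theorem 3.3

Constants here may also depend on $f$ and $\Delta$. Put $\ell=\log\log N$, and consider the following event.

- $\mu_1\in[3,4]$, $|\mu_3-\mu_2|\le N^{-1/2}$, and $\mu_i\in[0,1]$ for $i\notin\{1,3\}$.
- For $i\in\{2,3\}$ and $N_0\le n\le N$, we have $|\hat\mu_i(n)-\mu_i|\le K_1\sqrt{\ell/n}$ and $\hat\sigma_i(n)\in[1/K_1,K_1]$.
- For $k\notin\{2,3\}$, we have $\hat\mu_k(N_0)\le-K_2\sqrt\ell$ and $\hat\sigma_k(N_0)\in[1/K_1,K_1]$.

The first condition has probability at least $cN^{-1/2}$. By the strong law and the law of the iterated logarithm, the second has probability at least $1/2$ for a large constant $K_1$. For any fixed $K_2$, the third has conditional probability at least $e^{-C\ell}=L^{-C}$. So the event has probability $\succeq N^{-1/2}$.

We show by induction over rounds that, for $K_2$ large, only designs 2 and 3 are sampled after initialization. While this holds, the leader is one of these two; call the other $j$. All the standard deviations in use are of order one. The equation for $\alpha_b$ then gives $\max_i\alpha_i\le1-c$ and $\alpha_b\ge c\alpha_k$ for all $k$.

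After $t$ samples, therefore, $n_2,n_3\le(1-c)(t+\Delta)+N_0$. Since $n_2+n_3=t-(M-2)N_0$, both counts are at least $c't$. It follows that $t\delta_j^2\le C\ell$.

For $k\notin\{2,3\}$ we have $\delta_k\ge K_2\sqrt\ell/2$, and either version of (3) gives $\alpha_k\le C\delta_j^2/\delta_k^2$. Hence $\alpha_k(t+\Delta)\le C/K_2^2$, with $C$ independent of $K_2$. This is less than $N_0$ for $K_2$ large, which completes the induction.

Design 1 is thus never selected on this event, and the opportunity cost is at least 1. □

### A.5 Proof of Theorem 3.4

**Upper bound.** On the support of $f$, the samples are uniformly subexponential and their variances are bounded away from zero. Remove the condition $|\hat\mu_i(n)-\hat\mu_j(n')|\ge N^{-8}$ from $G$. It was needed in (A.6) only for APCS-B and APCS-S.

Since $N_0>L^8$, Bernstein's inequality shows that the complement of $G$ is negligible, and on $G$ all sample variances are of order one. Lemmas A.1–A.4 are deterministic. The part of Lemma A.5 for $n>L^8$ used only Bernstein's inequality. Stages 1(i) and 1(iii) cannot occur, and Stages 1(ii) and 2(i) apply unchanged with $\sigma_i=\sigma_i(\mu_i)$.

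In place of Stage 2(ii), use (A.15) and Bernstein's maximal inequality. Outside a negligible event, the final sample mean of $i\in\{1,2\}$ is
$$\hat\mu_i(\lfloor\beta_iN\rfloor)+\tilde O\big(\sqrt{\theta/N}\big).$$
By the Berry–Esseen theorem, the remaining error probability given $\mu$ is at most $\bar\Phi(|\mu_1-\mu_2|\sqrt N/\sigma)+\tilde O(\sqrt\theta)$. The function $\sqrt\theta$ integrates to $\tilde O(N^{-1/4})$, and each $\sigma_i(\cdot)$ is Lipschitz. Hence $R_q(N)\le(\Lambda_q+o(1))N^{-(1+q)/2}$.

**Lower bound.** Use the coordinates of Appendix A.1 with $\sigma_i=\sigma_i(x)$ and $z=\zeta/\sqrt N$. The Jacobian tends to 1. Fix $y$ and $\zeta>0$. Extend any procedure with unused samples so that it takes exactly $N$ samples from designs 1 and 2 together.

Under $\mathbb P_z$, each of these samples adds a term to $\log(d\mathbb P_z/d\mathbb P_{-z})$. By Taylor expansion of the cumulant function, this term has conditional mean $(2+o(1))\zeta^2/(N\sigma^2)$, conditional variance $(4+o(1))\zeta^2/(N\sigma^2)$ and third absolute moment $O(N^{-3/2})$, whichever design is sampled.

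By the martingale central limit theorem, the log-likelihood ratio converges in law to $\mathcal N(2\zeta^2/\sigma^2,4\zeta^2/\sigma^2)$. Therefore
$$\mathbb P_z(J\ne1)+\mathbb P_{-z}(J\ne2)\ge\int\min(d\mathbb P_z,d\mathbb P_{-z})\longrightarrow2\bar\Phi(\zeta/\sigma).$$
Integrate over $y$ and $\zeta$ as in Appendix A.1 and apply Fatou's lemma. This gives $\liminf_N N^{(1+q)/2}R_q^*(N)\ge\Lambda_q$. □
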